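# A phase transition in the iteration complexity of a large-update interior-point method based on a parameterized kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Huang obtained the iteration bound $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ for a large-update interior-point method (IPM) for $P_*(\kappa)$ linear complementarity problems (LCPs), using a kernel function whose parameter $q$ has order $\log n$. In this paper, we construct for each small $\eta>0$ a family of monotone LCPs which shows when other step sizes can remove the factor $\sqrt n$. Let $\theta\ge\eta$ be the barrier update parameter, and let the proximity threshold be $\eta^2n/100$. If $\theta\ge\frac12+\eta$, the method needs $\Omega(\sqrt n)$ iterations for all step sizes and all kernel functions of standard quadratic growth. If $\theta\le\frac12-\eta$ and $q$ is a large enough multiple of $\log n$, suitable step sizes give $O(\log n\log\frac n\epsilon)$ iterations. A bounded number of these steps increase the barrier function, and this is unavoidable: with the same parameters every descent rule, including exact line search, needs $\Omega(\sqrt n)$ iterations. A growing $q$ is also necessary, since all step sizes need $\Omega(4^{-q}\sqrt n)$ iterations. The speed-up is a property of this family and is not a worst-case bound.

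**Keywords:** interior-point method, linear complementarity problem, large-update method, parameterized kernel function, lower bound.

## 1. Introduction

The subject of this paper is the LCP

$$s=Mx+b,\qquad xs=0,\qquad x\ge0,\ s\ge0,\tag{1}$$

where $M\in R^{n\times n}$, $b\in R^n$, and $xs$ is the componentwise product. It is *monotone* if $u^TMu\ge0$ for all $u$. Monotone problems are the case $\kappa=0$ of the $P_*(\kappa)$ LCPs of Kojima et al. [1], so lower bounds for them hold for every $\kappa$. A *Z-matrix* is a matrix with no positive off-diagonal entry.

Kernel functions were developed by Peng et al. [2] and Bai et al. [3] to improve the complexity of large-update IPMs. With the kernel function of [4], Cho [5] obtained $O((1+2\kappa)n^{3/4}\log\frac n\epsilon)$ iterations. Li, Zhang and Huang [6] embedded that function, as the case $q=1$, in the family

$$\psi_q(t)=\frac{t^2-1}2+\frac{(e-1)^{q+1}}{qe(e^t-1)^q}-\frac{e-1}{qe},\qquad q\ge1,\tag{2}$$

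and replaced $n^{3/4}$ by $\sqrt n\log n$ for $q$ of order $\log n$. In their experiments the iteration numbers hardly grow with $n$, fall as the update parameter $\theta$ grows, and are smaller than those of a Mizuno-Todd-Ye (MTY) method. They ask whether some kernel function gives the factor $\sqrt n$, or a smaller one.

Since then, Ma, Végh and Vladu [7] have improved the dependence on $\kappa$, with a bound that keeps the factor $\sqrt n$ at $\kappa=0$. Vladu [8] has reached $n^{1/3}$, up to logarithms, for symmetric positive definite Z-matrices.

The lower bound closest to ours is that of Todd and Ye [9]: long-step primal-dual methods for linear optimization can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [10] obtained $\Omega(\sqrt{n/\log^3n})$ for path-following methods, and Allamigeon et al. [11] obtained exponential bounds over a very large range of gaps. These results do not cover a general kernel direction with unrestricted step sizes, whose iterates may leave any prescribed neighborhood of the central path.

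We show by an example that this freedom matters. Table 1 lists our results for one family of monotone LCPs with Z-matrices, started on the central path. The family depends only on $n$ and on a fixed $\eta\in(0,\frac1{10}]$. In the table, the threshold is $\tau=\eta^2n/100$, $A$ is a large constant depending on $\eta$ and $\theta$, $n$ is large, and $\epsilon\le1$.

Table 1. Iteration numbers on Problem 3.2

| kernel function | update parameter | step sizes | iterations |
|---|---|---|---|
| any with standard growth (4) | $\theta\ge\frac12+\eta$ | arbitrary | $\Omega(\sqrt n)$ |
| $\psi_q$, $q\ge1$ | $\theta\ge\eta$ | arbitrary | $\Omega(4^{-q}\sqrt n)$ |
| $\psi_q$, $q=A\log n$ | $\theta\ge\eta$ | any descent rule | $\Omega(\sqrt n)$ |
| $\psi_q$, $q=A\log n$ | $\eta\le\theta\le\frac12-\eta$ | as in Sections 4.2 and 4.3 | $O(\log n\log\frac n\epsilon)$ |

Thus the parameter introduced in [6] can bring an exponential gain over Cho's kernel function, and a small increase of $\theta$ can destroy that gain.

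The value $\frac12$ comes from the identity $\prod_{i\ge2}(1-i^{-2})=\frac12$. When a variable approaches zero in equal steps, its product $x_js_j$ has been halved by the time it is one step away. If $\theta<\frac12$, the product is then already below its target. A steep barrier term reacts by making the product very large, and the variable no longer blocks the step.

Using many identical coordinates to shape the central path is in the spirit of [10]. Increasing the weight of congested coordinates is an idea of Mądry [12], although here it is done by the step size alone. Acceleration by occasional long steps is known for gradient descent [13, 14]. We know of no earlier result of this kind for IPMs.

Section 2 recalls the algorithm and the kernel function. The test problem is constructed in Section 3 and analyzed in Section 4. Section 5 contains a comparison with the MTY method, and Section 6 concludes.

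Operations on vectors are componentwise, $\mathbf 1$ is the vector of ones, and $a_+=\max\{a,0\}$. Constants in $\Omega(\cdot)$ depend only on $\eta$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may also depend on $\theta$.

## 2. Preliminaries

A kernel function is a twice differentiable $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at both ends. For a strictly feasible pair $(x,s)$ and $\mu>0$, put

$$w=xs,\qquad v=\sqrt{w/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad \gamma(t)=\frac{\psi'(t)}t,\qquad\gamma_i=\gamma(v_i).$$

The search direction of [6] is the unique solution of

$$\Delta s=M\Delta x,\qquad \frac{\Delta x}x+\frac{\Delta s}s=-\gamma(v).\tag{3}$$

The algorithm is shown in Fig. 1.

```
Input: τ > 0, ε > 0, 0 < θ < 1, strictly feasible (x,s) with xs = μ1
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (3) and choose a step size α
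        (x,s) := (x,s) + α(Δx,Δs)
```

Fig. 1. The algorithm

An *iteration* is one pass through the inner loop. Every $\alpha>0$ that keeps $x$ and $s$ positive is allowed. A *descent rule* is one whose steps never increase $\Psi$. The default step size of [6], Armijo rules and exact line search are descent rules.

We say that $\psi$ has *standard growth* if

$$t-1\le\psi'(t)\le t,\qquad t\ge1.\tag{4}$$

This holds whenever $\psi(t)-\frac{t^2-1}2$ is convex and nonincreasing, as it is for $\psi_q$, for the logarithmic kernel function, and for the functions in Table 1 of [6]. Condition (4) places no restriction on $(0,1)$.

**Lemma 2.1** ([6], Theorem 3.1 and Lemmas 3.2, 3.3, 4.1, 4.2). *Let $\psi=\psi_q$. Then*

(i) *$\psi''$ is decreasing, and $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$;*

(ii) *$\psi(t)\le\frac12\psi'(t)^2$;*

(iii) *if $\Psi\le\tau$ before an update of $\mu$, then $\Psi\le\frac{n\theta+2\sqrt{2n\tau}+2\tau}{2(1-\theta)}$ after it.*

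For $\psi_q$ we have $\gamma=1-\beta$, where

$$\beta(t)=\frac{e^{t-1}}t\Big(\frac{e-1}{e^t-1}\Big)^{q+1},\qquad\beta(1)=1.$$

**Lemma 2.2.** *The following statements hold.*

(i) *The quantity $-t\beta'(t)/\beta(t)$ is at least $q+1$ for $t>0$, and at most $4q$ for $t\le1$.*

(ii) *$\beta(t)\le3\cdot2^q$ for $t^2\ge\frac25$.*

(iii) *Define $v_*<1$ by $\beta(v_*)=2$. Then $\psi_q''(t)\le27q$ for $t\ge(1-\frac1{4q})v_*$.*

*Proof.* Differentiation gives
$$-\frac{t\beta'}\beta=1+\frac t{e^t-1}+q\frac{te^t}{e^t-1}.$$
The middle term lies in $(0,1)$. The last fraction is at least $1$, and at most $1.6$ for $t\le1$. This proves (i).

At $t=\sqrt{2/5}$ we have $e^{t-1}/t<1.1$ and $(e-1)/(e^t-1)<2$. Since $\beta$ decreases, (ii) follows.

At $t=(1-\frac1{4q})v_*$, part (i) gives $\beta\le2(4/3)^4$, so $\psi_q''=1-\beta-t\beta'\le1+4q\beta\le27q$. Now (iii) follows from Lemma 2.1(i). □

## 3. New test problem and its properties

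Fix $\eta\in(0,\frac1{10}]$.

**Lemma 3.1.** *There is $\varrho\in(1,2]$ such that, for every integer $t\ge1$,*
$$(1-\varrho^{-2t})\prod_{i=2}^t\Big(1-\Big(\frac{\varrho-1}{\varrho^i-1}\Big)^2\Big)<\frac12+\eta.$$

*Proof.* Fix an integer $t_0>\frac1{2\eta}$. As $\varrho\downarrow1$, the product over $2\le i\le t_0$ tends to $\prod_{i=2}^{t_0}(1-i^{-2})=\frac12+\frac1{2t_0}$. This settles all $t\ge t_0$ when $\varrho$ is close to $1$. For the finitely many $t<t_0$, the first factor tends to zero. □

Define the constants
$$\delta=\frac{\eta^2}{200},\qquad R=\frac{\delta\eta}{16},\qquad \ell=\frac R{20}\Big(1-\frac1\varrho\Big),\qquad g=\frac RN,$$
where $N$ is the least positive integer for which $g\le\delta^3\ell^2/5$. Put
$$U=\sqrt{\frac n{2N}},\qquad K=\Big\lceil\frac{\ell U}4\Big\rceil,\qquad r=K+N-1,\qquad m=n-r.$$
We take $n$ large, so that $m\ge n/2$ and $K\le U/2$.

The indices $1,\dots,K$ form the *chain*, and $K+1,\dots,r$ are the *gates*. Indices of both kinds are called *sensors*. Their positions are
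$$Z_j=RU+4(K-j)\quad(j\le K),\qquad Z_{K+i}=(R-ig)U\quad(1\le i<N).$$
The other $m$ indices form the *clock*. We write
$$\lambda=\frac1m\sum_{i>r}x_i,\qquad Y=U(1-\lambda).$$

**Problem 3.2.** The equations $s=Mx+b$ are
$$\begin{aligned}s_i&=x_i, && i>r,\\ s_j&=x_j+Y-Z_j, && j=1\text{ or }K<j\le r,\\ s_j&=x_j-x_{j-1}+4, && 2\le j\le K.\end{aligned}$$
The starting point is given by $xs=\mathbf 1$ and $\mu=1$.

The starting point exists: the clock variables equal $1$, so $Y=0$, and each sensor in turn solves a quadratic equation. Every feasible point satisfies
$$x_j=Z_j-Y+\sum_{i\le j}s_i\quad(j\le K),\qquad x_j=Z_j-Y+s_j\quad(K<j\le r).\tag{5}$$

**Theorem 3.3.** *Problem 3.2 is monotone, and $M$ is a Z-matrix.*

*Proof.* The off-diagonal entries are $0$, $-1$ or $-U/m$. For $u\in R^n$ let $u_0=\frac Um\sum_{i>r}u_i$. Then
$$u^TMu=\sum_{i>r}u_i^2+\sum_{j=1}^Ku_j(u_j-u_{j-1})+\sum_{j=K+1}^ru_j(u_j-u_0)\ge\Big(\frac m{U^2}-\frac12-\frac{N-1}4\Big)u_0^2.$$
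This is nonnegative because $m/U^2\ge N$. □

Consider a step of size $\alpha$. Write $d_j=x_j-x_j^+$, $\rho_j=d_j/x_j$ and $J=Y^+-Y$. By (3) and the arithmetic-geometric mean inequality,
$$x_j^+=x_j(1-\rho_j),\qquad s_j^+=s_j(1+\rho_j-\alpha\gamma_j),\qquad w_j^+\le w_j\Big(1-\frac{\alpha\gamma_j}2\Big)^2.\tag{6}$$
Positivity forces $\rho_j<1$ and $\alpha\gamma_j<2$. In particular, $w_j$ does not increase when $v_j\ge1$.

All clock variables stay equal to $\lambda$. With $v_0=\lambda/\sqrt\mu$ and $\gamma_0=\gamma(v_0)$, we have
$$\lambda^+=\lambda\Big(1-\frac{\alpha\gamma_0}2\Big),\qquad J=\frac{U\lambda\alpha\gamma_0}2.\tag{7}$$
For a sensor, $x_j-s_j$ decreases by $\bar d_j$, where $\bar d_j=d_{j-1}$ for $2\le j\le K$ and $\bar d_j=J$ otherwise. Together with (6), this gives
$$d_j=\frac{x_j}{x_j+s_j}\,(\bar d_j+\alpha\gamma_js_j).\tag{8}$$

**Lemma 3.4.** *Let $\psi$ have standard growth, $\mu\le1-\eta$ and $Y\le2RU$. Then*
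$$v_0\ge1+\frac\eta4,\qquad \Psi(v)\ge\frac{\eta^2n}{64},\qquad x^Ts>\frac n4,$$
*and every step from this point satisfies $0<\alpha\le\frac{8J}{\eta U}$.*

*Proof.* We have $\lambda-\sqrt\mu\ge\frac\eta2-2R\ge\frac\eta4$, which gives the first claim. By (4), $\Psi\ge\frac m2(v_0-1)^2$. Also $x^Ts\ge m\lambda^2$. Finally, (4) gives $\lambda\gamma_0\ge\lambda-\sqrt\mu$, and we apply (7). □

## 4. Complexity analysis of the algorithm

A superscript $t$ denotes the value after $t$ iterations. For $\alpha,J,d_j,\rho_j$ and $\gamma_j$, it refers to the step leaving that iterate.

### 4.1 Limits on the length of a step

We treat three settings together.

- **(a)** $\theta\ge\frac12+\eta$, and $\psi$ has standard growth.
- **(b)** $\theta\ge\eta$, and $\psi=\psi_q$.
- **(c)** $\eta\le\theta\le\frac12+\eta$, $\tau\le\eta^2n/100$, $\psi=\psi_q$ with $q\ge\frac6\delta\log n$, and each step of the first inner loop ends with $\Psi\le n^2$.

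Put $B=4^{q+1}$ in (b) and $B=1$ otherwise. Put $p=1-\theta+\delta$ in (c) and $p=\frac{1-\eta}2$ otherwise. Let $D=B/g$, and assume in this subsection that $D\le\delta\ell U$.

Let $t^*\le\infty$ be the first $t$ with $Y^t>(R+\frac34\ell)U$. Lemma 3.4 applies to all steps $t<t^*$. Hence $Y$ increases in these steps, and
$$\sum_{k<t}\alpha^k\le\frac{16R}\eta=\delta,\qquad t<t^*.\tag{9}$$

Our aim is to prove $J\le G(Y)$, where
$$G(Y)=D+\frac{\delta^2}U\min\Big\{\frac{\ell U}2,\ (\bar Y-Y)_+\Big\}^2,\qquad\bar Y=\Big(R+\frac\ell2\Big)U.$$
The function $G$ is nonincreasing and $\delta$-Lipschitz, and $2/\delta\le G\le2\delta\ell U$. The inequality $(a+a')^2\le(1+\delta)a^2+(1+\frac1\delta)a'^2$ and the choice of $g$ give
$$G(Y')\le(1+\delta)G(Y)+\frac{2\delta}U(Y-Y')^2,\tag{10}$$
$$gU\le\delta G(Y)\quad\text{if }Y\le(R+g)U.\tag{11}$$

Let $P_j^t=\prod_{k<t}(1-(\rho_j^k)^2)$. Sensor $j$ is *intact at time $t$* if
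$$x_i^k\ge\tfrac12G(Y^k)\quad\text{and}\quad P_i^k\ge p\qquad\text{for all }i\le j,\ k\le t.\tag{12}$$

**Lemma 4.1.** *If sensor $j$ is intact at time $t<t^*$, then at that time*

(i) *$p-\delta\le w_j\le B$ and $w_j|\gamma_j|\le B$; in (a) and (c), also $\gamma_j\ge0$ and $w_j\le P_j$;*

(ii) *$(1-2\delta)J\le d_j\le(1+\delta)J$;*

(iii) *$j<r$ and $x_j\le x_{j+1}+2\delta G(Y)$.*

*Proof.* We use induction on $t$.

(i) In each earlier step, $0<\rho_j<1$ by (ii), and $\gamma_j\le1$. So (6) gives $w_j^+\ge w_j(1-\rho_j^2)(1-\alpha)$. By (9), $w_j\ge(1-\delta)P_j\ge p-\delta$ at all times up to $t$.

In (a) and (c) we have $p-\delta\ge1-\theta\ge\mu$. Hence $0\le\gamma_j\le1$ throughout, and (6) gives $w_j\le P_j\le1$.

In (b) we have $v_j^2\ge\frac25$. If $\gamma_j\ge0$, then $w_j$ does not increase. If $\gamma_j<0$, then $w_j<1$ and $|\gamma_j|\le3\cdot2^q$ by Lemma 2.2(ii). An earlier step of this kind ends with $w_j^+\le(1+\frac32\delta2^q)^2\le B$. This proves (i).

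(ii) Every sensor $i\le j$ is intact, so $s_i$ and $s_i|\gamma_i|$ are at most $2B/D=2g$. Along the intact part of the chain, therefore, $x_{i-1}\ge x_i+3$. Summing over this part gives
$$\sum\frac{s_i}{x_i}\le\sum_{k\ge0}\frac B{(D/2+3k)^2}\le\delta,\qquad\sum s_i\le gU,\qquad\alpha\sum s_i|\gamma_i|\le\frac{8J}{\eta U}\,gU\le\delta J.$$
The same three bounds hold for a single intact gate. Iterating (8) proves (ii).

(iii) If $j<K$, then $x_j<x_{j+1}+4\le x_{j+1}+2\delta G(Y)$. If $j\ge K$, then (5) gives $0<x_j\le Z_j-Y+gU$, so (11) applies. For $j=r$ we would get $x_j\le2gU\le2\delta G(Y)$, contrary to (12). For $K\le j<r$, we use $x_{j+1}>Z_j-gU-Y$ to get $x_j\le x_{j+1}+2gU$. □

**Lemma 4.2.** *Let $t<t^*$, and suppose $J^k\le G(Y^k)$ for all $k<t$. If $t=0$, or if sensor $j$ is intact at time $t-1$, then*
$$P_j^t\ge(1-\delta)\frac{x_j^t}{x_j^t+H},\qquad\text{where }H=(1+\delta)^2G(Y^t).$$

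*Proof.* Fix $k<t$, and write $x=x_j^k$ and $d=d_j^k$. Lemma 4.1(ii) gives $Y^t-Y^k\le x/(1-2\delta)$. By (10),
$$d\le(1+\delta)G(Y^k)\le H+\frac{3\delta}Ux^2.$$
Consequently
$$\frac x{x+H}\Big(1-\frac{d^2}{x^2}\Big)=\frac{x-d}{x-d+H}\Big(1-\frac{d(d-H)}{x(x+H)}\Big)\ge\frac{x-d}{x-d+H}\Big(1-\frac{3\delta d}U\Big).$$
Multiply these inequalities over $k<t$. The fractions telescope, and $\sum_kd_j^k\le2(1+\delta)RU\le U/3$. The lemma follows. □

**Lemma 4.3.** *For every $t<t^*$, one has $J^t\le G(Y^t)$.*

*Proof.* Assume the claim for all earlier steps. Up to time $t$ we have $x_1>Z_1-Y\ge\ell U/5$ and $G\le2\delta\ell U$. Successive applications of Lemma 4.2 give $P_1\ge1-12\delta\ge p$. So sensor $1$ is intact at time $t$.

Let $j$ be the largest index intact at time $t$. By Lemma 4.1(iii), $j<r$. Let $t'\le t$ be the first time at which sensor $j+1$ violates an inequality in (12). With $H$ as in Lemma 4.2, it is enough to prove
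$$d_j^t\le\Big(1-\frac\eta2\Big)H.\tag{13}$$
Indeed, $J^t\le d_j^t/(1-2\delta)$ and $(1-\frac\eta2)(1+\delta)^2\le1-2\delta$.

*Case 1: $x_{j+1}<\frac12G(Y)$ at time $t'$.* Then $x_j<0.6\,G(Y)$ at that time, by Lemma 4.1(iii). In each later step up to time $t$, $x_j$ decreases by at least $(1-2\delta)J$ and $G(Y)$ by at most $\delta J$. Hence $d_j^t<x_j^t<0.6\,G(Y^t)$, which gives (13).

*Case 2: $P_{j+1}^{t'}<p$.* Both sensors are intact before time $t'$. For $k<t'$, Lemma 4.1 gives
$$\frac{\rho_j^k}{\rho_{j+1}^k}\ge\frac{1-2\delta}{(1+\delta)(1+4\delta)}\ge1-7\delta.$$
The function $f(u)=\prod_{k<t'}(1-u(\rho_{j+1}^k)^2)$ is convex on $[0,1]$, with $f(0)=1$ and $f(1)<p$. Therefore
$$P_j^t\le P_j^{t'}\le f(1-14\delta)\le p+14\delta.$$
By Lemma 4.2,
$$\frac{x_j^t}{x_j^t+H}\le p+16\delta.\tag{14}$$

In (a) and (b), the right side of (14) is at most $\frac12-\frac\eta4$. So $d_j^t<x_j^t\le(1-\frac\eta2)H$.

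In (c), the right side is at most $1-\frac\eta2$, so $x_j^t\le2H/\eta$. By Lemma 3.4 the first inner loop has not ended, and $\mu=1-\theta$. For $u^2\le1-\delta$ and large $n$, formula (2) gives
$$\psi_q(u)\ge\frac{u^{-q}-1}{2q}-\frac12\ge\frac{e^{\delta q/2}-1}{2q}-\frac12>n^2.$$
Hence $w_j^{t+1}\ge1-\theta-\delta$. On the other hand, $\frac25\le w_j^t\le P_j^t\le1-\theta+15\delta$. Since $\gamma_j\ge0$, (6) yields
$$w_j^t(\rho_j^t)^2\le w_j^t-w_j^{t+1}\le16\delta.$$
Thus $(\rho_j^t)^2\le\eta^2/5$ and $d_j^t\le2H/\sqrt5$. This proves (13). □

### 4.2 Growth behavior and the long steps

We now fix $\theta\in[\eta,\frac12-\eta]$, and let $\psi=\psi_q$ and $1\le\tau\le\eta^2n/100$.

Given numbers $0=y_0<y_1<\cdots$ below $2R$, define
$$a_k=\frac{2(y_k-y_{k-1})}{1-y_{k-1}},\qquad r_k(z)=\frac{y_k-y_{k-1}}{z-y_{k-1}},\qquad W_t(z)=\prod_{k=1}^t(1-r_k(z))(1+r_k(z)-a_k)$$
for $y_t\le z\le\frac12$. We shall see that $W_t(z)$ approximates the product $w_j$ of a sensor at position $Uz$ after steps of sizes $a_1,\dots,a_t$.

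Each factor equals $1-a_k-r_k(r_k-a_k)$, and $r_k\ge a_k$. So for $t\ge1$, $W_t(z)$ is strictly increasing in $z$, strictly decreasing in $y_t$, and zero at $z=y_t$. Moreover,
$$W_t(z)\le(1-r_t(z)^2)\,W_{t-1}(z),\qquad W_0=1.\tag{15}$$

**Lemma 4.4.** *There are $T$, numbers $0=y_0<\dots<y_{T+1}=R+2\ell$ and $\omega\in(0,\eta]$, all independent of $n$, with the following property. Each $z\in\{g,2g,\dots,(N-1)g\}\cup[R,R+\ell]$ has a time $t(z)\le T$ such that $z\ge y_{t(z)}+\omega$ and*
$$\frac{W_t(z)}{1-\theta}\ge1+\omega\quad(t<t(z)),\qquad\omega\le\frac{W_{t(z)}(z)}{1-\theta}\le1-\omega.$$
*Furthermore, $t(z)=T$ on $[R,R+\ell]$.*

*Proof.* Choose $T$ with $g\varrho^{T-2}>R$, and put $y_t=y\varrho^{t-1}$ for $1\le t\le T-1$. By (15) and Lemma 3.1,
$$W_t(\varrho y_t)<\tfrac12+\eta\le1-\theta,\qquad1\le t\le T-1.$$
Let $y$ increase from $0$ to $(R-\ell)\varrho^{2-T}$, which is less than $g$. Then $W_{T-1}(R-\ell)$ passes continuously from $1$ to $0$. Fix $y$ so that this value is $1-\theta$.

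Monotonicity in $z$ gives $\varrho y_{T-1}<R$, so $R-y_{T-1}\ge20\ell$. Put $y_T=R-2\ell$ and $y_{T+1}=R+2\ell$. By (15),
$$W_T(y_{T+1})\le2\big(1-r_T(y_{T+1})\big)\le\frac{8\ell}{20\ell}<\frac12.$$
We have obtained
$$y_1<g,\qquad y_T<R,\qquad W_{T-1}(R)>1-\theta,\qquad W_t(y_{t+1})<1-\theta\quad(1\le t\le T).$$

These strict inequalities survive small perturbations. Perturb $y_1,\dots,y_T$ in turn, each avoiding finitely many values, so that $W_t(ig)\ne1-\theta$ whenever $i<N$ and $ig>y_t$.

Every $z$ under consideration lies in $(y_t,y_{t+1}]$ for some $1\le t\le T$, and then $W_t(z)<1-\theta$. Let $t(z)$ be the first time at which this inequality holds. On $[R,R+\ell]$ it equals $T$. The margin $\omega$ exists by compactness. □

**Lemma 4.5.** *There are constants $A$ and $C_1\ge1$ such that the following holds for large $n$ and $A\log n\le q\le n^{1/4}$. The first $T+1$ iterations can use the step sizes $a_1,\dots,a_{T+1}$, and after them*
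$$v\ge\mathbf 1,\qquad w\le e^{C_1q}\mathbf 1,\qquad Y\ge Z_1+\frac{\ell U}2,\qquad w_j\ge0.9\,w_i\quad(i\le j\le K).$$

*Proof.* By Lemma 2.2(i), we can choose $A\ge6/\delta$ so that $\beta(u)\le n^{-2}$ for $u^2\ge1+\frac\omega2$, and $\beta(u)\ge n^2$ for $u^2\le1-\frac\omega2$.

By (7), Lemma 3.4 and induction, $\gamma_0=1-O(n^{-2})$ and $\lambda^t=1-y_t+O(n^{-2})$. The first inner loop does not end during these steps, so $\mu=1-\theta$. This also proves the claim about $Y$. Put $z_j=Z_j/U$.

*Up to time $t(z_j)$.* We claim that
$$x_j^t=U(z_j-y_t)+O(1),\qquad w_j^t=W_t(z_j)+O(U^{-1}),\qquad t\le t(z_j),\tag{16}$$
uniformly in $j$. At $t=0$ this follows from (5), since $s_j=1/x_j\le1/(gU)$ and $K=O(U)$.

Suppose (16) holds at a time $t<t(z_j)$. Then $s_j=\Theta(U^{-1})$, $s_j/x_j=O(U^{-2})$ and $\gamma_j=1-O(n^{-2})$. If $j$ is in the chain, these estimates hold for the whole chain. So (8) gives $d_j=J+O(1)$, that is, $\rho_j=r_{t+1}(z_j)+O(U^{-1})$. Now (6) proves (16) at time $t+1$, and with it positivity.

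*The step leaving time $t(z_j)$.* Here $\frac\omega2\le v_j^2\le1-\frac\omega2$. Hence
$$h_j:=-\alpha\gamma_j=\alpha(\beta(v_j)-1)$$
is at least a constant times $n^2$, and at most $e^{O(q)}$. In particular, $h_js_j$ is at least a constant times $n^{3/2}$.

For a gate, (8) gives $x_j^+=\Theta(h_js_j)$, and $s_j^+=x_j^++O(U)$. In each of the at most $T$ remaining steps, we have $0\le\gamma_j\le1$, $\alpha<\frac1{10}$ and, by (8), $0<\rho_j<\frac15$. So $x_j$ and $s_j$ change by factors in $[\frac12,2]$ and stay between $n$ and $e^{O(q)}$.

For the chain, this step is the last one. By (16) and Lemma 2.2(i),
$$\beta(v_j)=\big(1+O(q/U)\big)\,\beta\Big(\sqrt{W_T(z_j)/(1-\theta)}\Big),$$
and $q/U\to0$. Both $W_T(z_j)$ and $z_j-y_T$ decrease with $j$. Both $\beta(u)$ and $u^2\beta(u)$ are nonincreasing in $u$. Therefore $h_j$ and $h_js_j=h_jw_j/x_j$ agree with nondecreasing sequences up to uniform factors $1+o(1)$.

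It follows from (8) that
$$|d_j|\le J+\sum_{i\le j}h_is_i=O(h_j).$$
So $\rho_j=O(h_j/U)$, and (6) gives $s_j^+=(1+o(1))h_js_j$. These numbers are much larger than $U$. By (5), $x_j^+$ is at least $n$ and increases with $j$. Thus $w_j^+\ge(1-o(1))w_i^+$ for $i\le j\le K$, and $1\le w_j^+\le e^{O(q)}$. □

### 4.3 Decrease behavior after the long steps

**Lemma 4.6.** *There is a constant $a>0$ such that all iterations after those of Lemma 4.5 can use the step size $\alpha=a/q$. Each of them satisfies $\Psi(v^+)\le(1-\frac\alpha2)\Psi(v)$.*

*Proof.* Let $\sigma=\min_{i\le j\le K}w_j/w_i$. We show that, for small $a$, the following properties persist:

1. $v\ge v_*\mathbf 1$, $v_0\ge1$ and $Y\ge Z_1+\ell U/2$;
2. $\sigma\ge\frac34$, or $w\le4\cdot\mathbf 1$.

They hold initially, and updates of $\mu$ preserve them. Assume that they hold before a step. Then $|\gamma_j|\le1$ for all $j$.

*The direction is bounded.* We have $s_1>Y-Z_1\ge4$. For $2\le j\le K$, either $x_j\le x_{j-1}$ or $s_j>4$. By induction, $x_j\le\frac14\max_{i\le j}w_i$ along the chain. If $\sigma\ge\frac34$, this gives $s_j\ge3$. If $w\le4\cdot\mathbf 1$, it gives $s_j\ge4-x_{j-1}\ge3$.

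Put $\xi_j=|\Delta x_j|/x_j$. For $2\le j\le K$, (8) yields
$$\xi_j\le\frac{x_{j-1}\xi_{j-1}+s_j}{x_{j-1}+2s_j-4}\le\max\Big\{\xi_{j-1},\frac32\Big\}.$$
For the other sensors, $s_j\ge\ell U/2$ and $0\le J/\alpha\le U/2$, so $\xi_j\le1+1/\ell$. On the clock, $\xi_j\le\frac12$. By (3), all components of $\Delta x/x$ and $\Delta s/s$ are at most $C_0=2+1/\ell$ in absolute value. We require $a\le\frac1{4C_0}$ and $a\le\frac1{27}$. The step then preserves positivity.

*Property 1 persists.* Define $F(u)=u\big(1-\alpha\gamma(\sqrt{u/\mu})\big)$. By Lemma 2.2(iii), $F'=1-\frac\alpha2(\gamma+\psi'')>0$ for $u\ge\mu v_*^2$. Also
$$w_j^+=F(w_j)+\alpha^2\Delta x_j\Delta s_j=F(w_j)(1+\zeta_j),\qquad|\zeta_j|\le2C_0^2\alpha^2.$$
For small $a$, therefore,
$$w_j^+\ge\mu v_*^2(1+\alpha)(1-2C_0^2\alpha^2)\ge\mu v_*^2.$$
Next, $v_0^+=v_0-\frac\alpha2\psi'(v_0)\ge1$ because $\psi'(v_0)\le27q(v_0-1)$. By (7), $Y$ does not decrease.

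*Property 2 persists.* If $w_j>4$, then $\gamma_j\ge\frac12$, and (6) gives $w_j^+\le e^{-\alpha/2}w_j$. If $w_j\le4$, then $w_j^+\le4$, since $w_j$ can increase only when $w_j<1$. So $w\le4\cdot\mathbf 1$ holds permanently after at most $3C_1q/\alpha$ steps.

Since $F$ and $\gamma$ are increasing, $F(w_j)/F(w_i)\ge\min\{1,w_j/w_i\}$. Hence $\sigma^+\ge(1-4C_0^2\alpha^2)\sigma$. During the first $3C_1q/\alpha$ steps, $\sigma$ therefore stays above $0.9(1-12C_0^2C_1a)$. This is at least $\frac34$ for small $a$.

*The barrier function decreases.* Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Their sum is $-\nabla\Psi(v)$, and $d_x^Td_s\ge0$ by Theorem 3.3. Hence $\|d_x\|^2+\|d_s\|^2\le\|\nabla\Psi\|^2$. All components of $v+\alpha d_x$ and $v+\alpha d_s$ are at least $(1-\frac1{4q})v_*$. Lemmas 2.1 and 2.2(iii) and Taylor's theorem give
$$\begin{aligned}\Psi(v^+)&\le\tfrac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big)\\&\le\Psi(v)-\Big(\frac\alpha2-\frac{27q\alpha^2}4\Big)\|\nabla\Psi\|^2\le\Big(1-\frac\alpha2\Big)\Psi(v).\end{aligned}$$
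This proves the lemma. □

### 4.4 Iteration complexity

Recall that the initial gap of Problem 3.2 is $n$.

**Theorem 4.7.** *For each $\eta\in(0,\frac1{10}]$ there is $c>0$ such that the following holds for large $n$. To reach $x^Ts\le n/4$ on Problem 3.2, the algorithm needs at least*

(a) *$c\sqrt n$ iterations if $\theta\ge\frac12+\eta$, for every kernel function with standard growth, every $\tau$ and all step sizes;*

(b) *$c\,4^{-q}\sqrt n$ iterations if $\theta\ge\eta$ and $\psi=\psi_q$, for every $\tau$ and all step sizes;*

(c) *$c\sqrt n$ iterations if $\theta\ge\eta$, $\tau\le\eta^2n/100$ and $\psi=\psi_q$ with $q\ge\frac6\delta\log n$, for every descent rule, and also for every rule whose steps end with $\Psi\le n^2$.*

*Proof.* In (c) we may assume $\theta\le\frac12+\eta$, by (a). The first update then gives $\Psi\le\frac{n\theta}{2(1-\theta)}\le n$. So descent rules fall under setting (c) of Section 4.1.

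We show that at least $\delta\ell U/D$ iterations are needed in each setting. This is trivial if $D>\delta\ell U$. Otherwise Lemma 4.3 applies. The map $Y\mapsto Y+G(Y)$ is nondecreasing, and $G=D$ on $[\bar Y,\infty)$. By induction, $Y^t\le\bar Y+tD$ for $t\le t^*$. Hence $t^*>\ell U/(4D)$.

Before time $t^*$ the gap exceeds $n/4$, by Lemma 3.4. Since $U/D=\frac gB\sqrt{n/(2N)}$, the theorem follows. □

If $\tau\le n$, then (4) shows that the final gap is at most $\mu(\sqrt n+\sqrt{2\tau})^2<6\epsilon$. So these bounds apply to the whole run whenever $\epsilon\le n/24$. In particular, for fixed $\theta>\frac12$ and $\tau\le n$, no kernel function with standard growth has an iteration bound $o(\sqrt n)\log\frac n\epsilon$, whatever the step sizes.

**Theorem 4.8.** *Let $\eta\le\theta\le\frac12-\eta$. There is a constant $A\ge6/\delta$ such that the following holds for large $n$, $A\log n\le q\le n^{1/4}$, $1\le\tau\le\eta^2n/100$ and $\epsilon\le1$. With the kernel function $\psi_q$ and the step sizes $a_1,\dots,a_{T+1},\frac aq,\frac aq,\dots$, the algorithm terminates on Problem 3.2 after*
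$$O\Big(q^2+q\log\frac n\tau\log\frac n\epsilon\Big)$$
*iterations. At most $T+1=O(1)$ of them increase $\Psi$. For $q=A\log n$ and $\tau=\eta^2n/100$, the bound is $O(\log n\log\frac n\epsilon)$.*

*Proof.* After the steps of Lemma 4.5 we have $\Psi\le e^{O(q)}$. By Lemma 4.6, the first inner loop ends after $O(q^2)$ further iterations. Every later inner loop starts with $\Psi\le n$, by Lemma 2.1(iii), and so takes $O(q\log\frac n\tau)$ iterations. There are $O(\log\frac n\epsilon)$ updates of $\mu$. □

## 5. Comparison with the MTY predictor-corrector method

The run in Theorem 4.8 makes some products $x_js_j$ very large. No choice of search directions can be as fast without doing so.

**Theorem 5.1.** *Let $B\ge1$. Suppose that a polygonal path of feasible points of Problem 3.2 joins the starting point to a point with $x^Ts\le n/4$, and that $xs\le B\mathbf 1$ along it. Then it has $\Omega(\sqrt n/B)$ segments.*

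*Proof.* We may assume $4B\le RU$. Call $j\le K$ *large* if $x_j\ge4B$. A large index has $s_j\le\frac14$, so the large indices form an interval $\{1,\dots,k\}$. Initially $k=K$.

Consider a segment from $(x,s)$ to $(x',s')$. The bound at its midpoint gives $x_js_j'\le4B$, so $s_j'\le1$ for $j\le k$. Hence $x_{j-1}'\ge x_j'+3$ for $2\le j\le k$. Thus $k$ decreases by at most $\lceil4B/3\rceil\le3B$.

At the last point, $m\lambda^2\le x^Ts\le n/4$, which gives $Y>Z_1$. Then $x_1<s_1$, so $k=0$. The path therefore has at least $K/(3B)$ segments. □

The segments of the MTY method [15] stay in a Euclidean neighborhood of the central path, so $B=O(1)$ and the method needs $\Omega(\sqrt n)$ iterations on Problem 3.2. The advantage over MTY observed in [6] can thus be exponential when the step sizes are chosen suitably.

## 6. Concluding remarks

On Problem 3.2, the factor $\sqrt n$ in the bound of [6] can be removed without changing the kernel function or the search direction. This takes an update parameter below $\frac12$, a parameter $q$ of at least logarithmic order, and a few steps that increase the barrier function. Theorem 4.7 shows that each of these ingredients is needed, in the ranges stated there.

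The results have limits. The value $\frac12$ is the threshold for this family, and we do not claim that it is one for the worst case over all monotone LCPs. The long steps are chosen with knowledge of the problem. The constants are large, and we report no numerical experiments.

It would be interesting to know whether a rule based only on the current iterate, such as the ratio test, shows the same transition. The behavior at $\theta=\frac12$ is also open.
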